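# A polynomial-time classical algorithm for sampling from typical Gibbs states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classical cost of measuring the Gibbs state of a typical local Hamiltonian. For the quantum $p$-spin model, Naghdi and Anschuetz gave a quasi-polynomial-time sampler that is conditional on a conjecture about zeros of tilted partition functions. They asked whether the quantum Thouless–Anderson–Palmer (TAP) equations could be made rigorous and used to reach polynomial time. We answer this question at high temperature. For every $p\ge2$ and $a>0$, above a temperature independent of the number $N$ of qubits, a polynomial-time classical algorithm samples the measurement outcomes to total variation error $N^{-a}$. The result is unconditional and allows adaptive single-qubit measurements. We prove that the partially measured Gibbs state satisfies quantum TAP equations, that these equations are well conditioned, and that their corrections can be computed to any fixed order in $N^{-1/2}$. We also show that the zero-freeness conjecture is false.

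## 1 Introduction

Measuring a constant-temperature Gibbs state can be classically hard for specially designed Hamiltonians [BCL24, RW26]. Whether this happens for typical Hamiltonians is much less clear. A standard test case is the *quantum $p$-spin model*,
$$H=\sum_e J_e\sigma_e,\qquad J_e\sim\mathcal N(0,v)\ \text{i.i.d.},\qquad v=\Big(3^p\tbinom{N-1}{p-1}\Big)^{-1}.$$
Here a *term* $e$ is a set of $p$ qubits with a Pauli label $P_j\in\{1,2,3\}$ at each of them, and $\sigma_e$ is the corresponding Pauli string.

The model has a sign problem, and the absolute couplings at one qubit add up to order $N^{(p-1)/2}$. General high-temperature samplers [YL23, BLMT24, PZC26] therefore apply only at temperatures that grow with $N$.

Naghdi and Anschuetz [NA26] proposed a constant-temperature sampler with running time $N^{O(\log (N/\epsilon))}$. It assumes that the tilted partition functions $\operatorname{Tr}(e^{\sum_j y_j\sigma_j^3}e^{-\beta H})$, $y\in\mathbb R^N$, share a zero-free region of constant size around $\beta=0$. They identified a rigorous version of the quantum TAP equations [TAP77, BC01] as a possible route to polynomial time. We carry out that program at high temperature.

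### 1.1 Informal Presentation of the Results

#### 1.1.1 Sampling in polynomial time

**Definition 1 (Measurement strategy).** A *strategy* measures the qubits one at a time. At each step it chooses an unmeasured qubit $i$ and a unit vector $\mathbf n\in\mathbb R^3$, and measures $\mathbf n\cdot\sigma_i$. Its choices may depend on earlier outcomes, but not directly on $J$.

Computational-basis sampling is the simplest example.

**Theorem 2 (Main theorem).** For every $p\ge2$ and $a>0$ there are $\beta_0>0$, $C<\infty$ and a randomized classical algorithm with the following property. Fix $0\le\beta\le\beta_0$, a sufficiently large $N$, and a strategy. With probability at least $1-N^{-a}$ over $J$, the output law of the algorithm is within total variation distance $N^{-a}$ of the law of the outcomes of the strategy on $e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$. The algorithm uses $N^C$ arithmetic operations and $N$ calls to the strategy.

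#### 1.1.2 The quantum TAP equations

The algorithm keeps track of the imaginary-time field that each qubit feels from the others, given the outcomes so far.

**Theorem 3 (Informal version of Theorems 11 and 12).** Let $y_i$ be the mean and covariance of the field at qubit $i$, computed with that qubit removed. After a typical sequence of outcomes, $y=F(y)+r$ for an explicit map $F$, with each $r_i$ of order about $N^{-1/2}$. The inverse of $I-DF(y)$ has norm at most a small power of $N$.

The difficulty is that postselected correlation functions are complex and have no useful deterministic bound. We control them by a conservation law. A cumulant can be written as a moment of variables that carry charges under permutations of replicas. Removing a qubit passes its charge to random other qubits, and charges cancel only when two random choices coincide. This gives the power of $N$ for every cumulant, and for sums of products of cumulants.

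One measurement changes the fields very little, so Newton's method can follow the TAP solution. To improve the accuracy, we estimate $r_i$ by running a less accurate version of the algorithm with qubit $i$ removed. The errors of that run are independent of the couplings at $i$, and this independence gains a factor $N^{-1/2}$. A bounded number of such rounds suffices.

#### 1.1.3 Zeros of the tilted partition function

The hypothesis used in [NA26] cannot be established.

**Proposition 4.** For every $p\ge2$ there is $C$ such that, with probability $1-o(1)$, the tilted partition function vanishes for some $y\in\mathbb R^N$ and some complex $\beta$ with $|\beta|\le C/\sqrt N$.

**Prior work.** For the SYK model, Zlokapa [Zlo26] computed local thermal expectations by a polymer expansion. Schmidhuber and Zlokapa [SZ26] obtained polynomial time at every constant temperature by a quantum cavity method. They expand around a disorder-averaged solution and do not condition on measurements. Here the solution varies from site to site and depends on $J$ and on the outcomes.

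For classical spin glasses, sampling through conditional means and a planted law was developed in [EMS22]. See [LSS26] for total variation guarantees, and [Li26] for a sequential TAP sampler. The latter corrects its errors using exact Gibbs weights, which are not available in the quantum problem.

Our use of the cavity method follows Talagrand [Tal11]. Classical analogues of our cumulant and covariance bounds appear in [ABSY21, BXY23, EG22]. Correcting a cavity equation by cavity correlations is an idea of Montanari and Rizzo [MR05]. The roots-of-unity formula for cumulants is due to Good [Goo75].

### 1.2 Discussion

In the range of Theorem 2, single-qubit measurements of a typical $p$-spin Gibbs state offer no superpolynomial quantum advantage. The theorem does not reach the glass transition. Our $\beta_0$ is small and depends on both $p$ and $a$, and the exponent $C$ is large. A polynomial advantage, or an advantage at lower temperature, remains possible.

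## 2 Decay of correlations in the measured Gibbs state

### 2.1 The planted law and commuting symbols

Write $\operatorname{tr}$ for the normalized trace and $\gamma$ for the Gaussian law of $J$. For $W\subseteq[N]$, let $H_W$ contain the terms inside $W$. Given vectors $x_j\in\mathbb R^3$ with $|x_j|\le1$, put
$$E=\bigotimes_j E_j,\qquad E_j=I+x_j\cdot\sigma_j,\qquad Z_W=\operatorname{tr}(Ee^{-\beta H_W}).$$
An unmeasured qubit has $x_j=0$, and a measured one has $x_j=\pm\mathbf n$.

Conjugating by a Pauli string only changes signs of couplings. Hence $\mathbb E_\gamma e^{-\beta H_W}=\bar Z_W I$ for a scalar $\bar Z_W$, which increases with $W$ by Jensen's inequality. The *planted law* is
$$d\mathbb P_W=(Z_W/\bar Z_W)\,d\gamma .$$
Under it, couplings not inside $W$ remain independent Gaussians. Unless $x=0$ is specified, all estimates are uniform in $W$ and $x$.

Let $\Omega=\{1,2,3\}\times[0,1]$, with its uniform probability measure. Introduce commuting symbols $s_j(\omega)$, $\omega=(P,\tau)\in\Omega$. An *observable* is a sum or integral of monomials whose coefficients have finite total absolute value, called its *mass*.

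On a monomial at site $j$, let $\nu_j$ be the trace of $E_j$ times the corresponding Pauli matrices in time order, with a fixed rule for ties. Its modulus is at most $1$. Put $\nu_W=\bigotimes_{j\in W}\nu_j$ and
$$s_e(\tau)=\prod_{j\in e}s_j(P_j,\tau),\qquad g_e=-\beta\int_0^1s_e(\tau)\,d\tau,\qquad \langle f\rangle_W=\frac{\nu_W\big(fe^{\sum_{e\subseteq W}J_eg_e}\big)}{Z_W}.$$
By the Dyson expansion, $\langle1\rangle_W=1$ and these are the imaginary-time correlation functions. We use the same brackets for tensor powers of this functional, called *replicas*. Replicas share the couplings, and $g_e$ is summed over them. Joint cumulants are denoted by $\kappa_W$.

Let $T\subseteq W$, $n=|T|\ge1$, $W'=W\setminus T$, and $\mathcal R=Z_W/Z_{W'}$. Let $V=\sum J_eg_e$, summed over the terms of $H_W$ that meet $T$. With $R$ replicas,
$$\langle f\rangle_W=\mathcal R^{-R}\langle\nu_T(fe^V)\rangle_{W'},\qquad \frac{d\mathbb P_W}{d\mathbb P_{W'}}\le\mathcal R. \tag{1}$$
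We will use the Hermite expansion
$$e^V=\sum_{d,d'\ge0}\frac{(v/2)^{d'}}{d!\,d'!}\sum_{\mathbf e}{:}J_{e_1}\cdots J_{e_d}{:}\;g_{\mathbf e},\qquad g_{\mathbf e}=\prod_{t\le d}g_{e_t}\prod_{t>d}g_{e_t}^2. \tag{2}$$
Here $\mathbf e$ is a list of $l=d+d'$ terms meeting $T$, and colons denote Wick products. The *defect* of the list is
$$\operatorname{def}(\mathbf e)=(p-1)l-\big|\textstyle\bigcup_te_t\setminus T\big|\ge0 .$$

### 2.2 Charges

Let a finite abelian group $\Gamma$ permute $R$ replicas. A *site factor* is a one-site observable of mass at most $1$ that transforms by a character of $\Gamma$, called its *charge*. Every one-site monomial is a sum of $|\Gamma|$ site factors.

A *pattern* is an observable
$$f=N^{-m}\sum_{b\in W^m}w(b)\prod_{j\in T}f_j\prod_{t=1}^m f'_t(b_t),\qquad |w|\le1,$$
with deterministic $w$. The $f_j$ are site factors at distinct sites, called *anchors*. The *mobiles* $f'_t$ are site factors placed at the sites $b_t$.

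Give anchors weight $1$ and mobiles weight $2$. Partition all the factors into blocks of total charge zero, and assign to each block its total weight minus its smallest weight. The *cost* of $f$ is the least possible sum of these numbers. If no such partition exists, the cost is infinite and $\langle f\rangle_W=0$.

**Theorem 5 (Decay of charged correlations).** Fix $R,\Gamma,m,k$ and an integer $q\ge2$. There are $A,C,\beta_0$ such that for $\beta\le\beta_0$, every pattern with any number $n$ of anchors, $m$ mobiles and cost at least $k$ satisfies
$$\|\langle f\rangle_W\|_{L^q(\mathbb P_W)}\le CA^nN^{-k/2}.$$
If $x=0$, this bound also holds with $k=1$ for any one-replica monomial on $n$ sites whose Pauli matrices at some site have traceless product.

We first prove three lemmas. In this section, $\delta$ denotes a quantity that tends to $0$ with $\beta$, uniformly in $N$ and $n$.

**Lemma 6 (Summation).** In (2), omit $l=0$ and replace $g_{\mathbf e}$ by random variables $c(\mathbf e)$ that are independent of the couplings meeting $T$. Suppose
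$$\|c(\mathbf e)\|_q\le(M\beta)^{d+2d'}\,t_{\min(\operatorname{def}(\mathbf e),k)}.$$
For small $\beta$, the resulting sum $S$ satisfies
$$\big\|\,\|S\|_{2q}\big\|_q\le4^n\Big(\delta t_0+C\sum_{c=1}^kt_cN^{-c/2}\Big),$$
where the inner norm is over the couplings meeting $T$. The bound holds for the sum of the norms of the $(d,d')$ parts, and also for Hilbert-valued coefficients.

*Proof.* Give each list measure $v^l$. Generate a term by choosing one site of $T$ and $p-1$ ordered sites of $[N]$. After summing Pauli labels, each choice has measure at most $2N^{1-p}$. The defect counts the further sites that lie in $T$ or repeat an earlier choice. Lists of defect at least $c$ therefore have measure at most $(2n)^l((n+pl)^2/N)^c$.

Gaussian hypercontractivity says that a Hilbert-valued polynomial of degree $d$ satisfies $\|\cdot\|_{2q}\le(2q)^{d/2}\|\cdot\|_2$ [Jan97]. Together with the Minkowski and Cauchy–Schwarz inequalities, it bounds the $(d,d')$ part by
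$$\frac{(2M\beta\sqrt{qn})^d}{\sqrt{d!}}\,\frac{(2M^2\beta^2n)^{d'}}{d'!}\sum_{c=0}^kt_c\Big(\frac{n+pl}{\sqrt N}\Big)^c.$$
Since $\sum_d z^d/\sqrt{d!}\le e^{z+z^2/2}$, the coefficient of $t_0$ sums to at most $e^{C\beta n}-1\le\delta4^n$. For $c\ge1$, use $(n+pl)^c\le C2^{n+l}$. ∎

**Lemma 7 (Removing the anchors).** Let $f$ have cost at least $k$, anchors at $T$, and mobiles confined to $W'$. Then $\nu_T(fg_{\mathbf e})$ is a combination of patterns on $W'$, with coefficients of total size at most $(M\beta)^{d+2d'}$. Each has at most $pl$ anchors, the same mobiles, and cost at least $k-\operatorname{def}(\mathbf e)$.

*Proof.* Each $g_e$ or $g_e^2$ is $\Gamma$-invariant. Expand it into products of $p$ site factors of total charge zero, which multiplies its mass by at most $|\Gamma|^p$. Only products with charge zero at every site of $T$ survive $\nu_T$.

Take an optimal partition of a resulting pattern with $n'$ anchors. If $b_1$ of its blocks contain an anchor and $b_0$ do not, its cost is $n'+2m-b_1-2b_0$.

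Form a hypergraph on the $n$ sites of $T$ and the $b_1$ anchored blocks, with the listed terms as edges. It has at least $n+b_1-(p-1)l$ components, and each meets $T$. In a component, the sites of $T$, the terms and the blocks all have total charge zero. Hence so do its original anchors and mobiles, taken together.

These components and the other $b_0$ blocks partition the factors of $f$. Therefore
$$k\le(p-1)l+2m-b_1-2b_0,$$
and the right side is the new cost plus the defect. ∎

**Lemma 8 (Moments and denominators).** Fix integers $q,K$. There is $A_0$ such that for small $\beta$:

(a) Every monomial $f$ on $n$ sites has $\|\langle f\rangle_W\|_{L^{2q}(\mathbb P_W)}\le A_0^n$.

(b) For integers $|s|\le q$, let $\mathcal R_s$ be the Gaussian average of $\mathcal R^s$ over the couplings meeting $T$. Under $\mathbb P_{W'}$, it has mean at most $A_0^n$ and exceeds $A_0^n$ with probability at most $2N^{-K}$.

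*Proof.* We start with an annealed estimate, a recursive form of the polymer expansions in [Zlo26, NA26]. Allow backward evolution by taking $g_e=-\int c(\tau)s_e(\tau)d\tau$, with $c$ real, $\int c=\beta$ and $\int|c|\le M\beta$. Define
$$[f]_W=\bar Z_W^{-1}\,\mathbb E_\gamma\,\nu_W(fe^{\sum J_eg_e}).$$
Then $[1]_W=1$ and
$$[f]_W=(\bar Z_{W'}/\bar Z_W)\big[\nu_T(fe^{\frac v2\sum_{e\cap T\neq\emptyset}g_e^2})\big]_{W'}.$$

Take two copies with independent couplings, and let $\Gamma=\mathbb Z_2$ swap them. The sum of the two copies of $g_e^2$ is invariant, so Lemmas 6 and 7 apply with $d=0$. Let $U_k$ be the supremum of $4^{-n}|[f]_W|$ over $W$ and patterns of cost at least $k$ without mobiles. It is finite for each $N$. The $l=0$ term vanishes when $k\ge1$, so
$$U_0\le1+\delta U_0,\qquad U_k\le\delta U_k+C\sum_{c=1}^kN^{-c/2}U_{k-c}.$$
Thus $U_k\le CN^{-k/2}$. In particular, a monomial on $n$ sites has $|[f]_W|\le C8^n$.

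(a) Let $\varrho_W=e^{-\beta H_W/2}Ee^{-\beta H_W/2}/Z_W$, which is a state. Then $\langle f\rangle_W=\operatorname{tr}(\varrho_WO)$, where $O$ is the time-ordered operator defining $f$, multiplied on both sides by $e^{\beta H_W/2}$. By Cauchy–Schwarz and Jensen,
$$|\langle f\rangle_W|^{2q}\le\operatorname{tr}\big(\varrho_W(O^\dagger O)^q\big).$$
The planted mean of the right side is $[f']_W$ for a monomial $f'$ on the same sites, with $\int|c|\le(4q+1)\beta$.

(b) Put $\mathsf M=e^{\beta H_{W'}/2}e^{-\beta H_W}e^{\beta H_{W'}/2}\succ0$. Then $\mathcal R=\operatorname{tr}((\varrho_{W'}\otimes E_T)\mathsf M)$. Convexity of $z\mapsto z^s$ gives
$$\mathcal R_s\le Y:=\operatorname{tr}(\varrho_{W'}O),$$
where now $O\succeq0$ is the Gaussian average of $\operatorname{tr}_T(E_T\mathsf M^s)$ over the couplings meeting $T$.

In $\mathsf M^s$, the Hamiltonian $H_{W'}$ acts for total signed time zero. So $O$ amounts to inserting the observable $o=\nu_T(e^{\frac v2\sum g_e^2})$ on a stretch of evolution that would otherwise be the identity. The sum is over terms meeting $T$, each with $g_e$ of mass $|s|\beta$. Lemma 6 gives $\mathbb EY\le C^n$.

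For an independent copy $Y'$, Jensen's inequality for $O\otimes I-I\otimes O$ gives
$$\mathbb E(Y-Y')^{4K}\le\Big[\prod_{t=1}^{4K}(o_t^1-o_t^2)\Big]_{W'},$$
where $t$ labels consecutive stretches and superscripts label copies. Each factor is odd under the swap. If the combined list of terms has defect $c$, at most $2c$ of the factors share a site with another factor. At least $4K-2c$ anchors are then odd, so the cost is at least $2K-c$.

Lemma 6 now bounds the last display by $C^nN^{-K}$. Since $\mathbb P(Y'\le2C^n)\ge\frac12$, Markov's inequality gives $\mathbb P(Y>3C^n)\le2N^{-K}$. ∎

*Proof of Theorem 5.* Use Lemma 8 with $K=2qk$ and sufficiently many moments. Enlarge $A_0$ so that, by Hölder's inequality, every pattern with at most $m$ mobiles has $\|\langle f\rangle_W\|_{2q}\le CA_0^n$. Put $A_m=2^{m+2}A_0^2$.

Let $U_{k,m}$ be the supremum of $A_m^{-n}\|\langle f\rangle_W\|_q$ over $W$, $x$ and the patterns in the statement. It is bounded by a constant, which settles $k\le0$. We induct on $m$ and then on $k$.

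Suppose first that all anchors have charge zero. Positive cost then requires a mobile. Fix its position and regard it as an anchor. This cannot lower the cost: from any new partition, split off the old anchors as singletons to get an old partition of no greater cost. Such patterns contribute at most $CU_{k,m-1}$.

Now suppose that some anchor is charged. Separate the cases in which a mobile lands in $T$, according to the first mobile that does so and its position. Each case carries a factor $1/N$ and lowers the cost by at most $2$. Since $nA_{m-1}^n\le A_m^n$, they contribute at most $CN^{-1}U_{k-2,m-1}$.

For the remainder, apply (1) with $S=\langle\nu_T(fe^V)\rangle_{W'}$. Its $l=0$ term vanishes. Let $\mathcal G=\{\mathcal R_{2-2Rq}\le A_0^n\}$. Conditional Cauchy–Schwarz gives
$$\mathbb E_W\big[|\langle f\rangle_W|^q1_{\mathcal G}\big]\le\mathbb E_{W'}\big[|S|^q\mathcal R^{1-Rq}1_{\mathcal G}\big]\le A_0^n\big\|\,\|S\|_{2q}\big\|_q^q .$$
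Also $\mathbb P_W(\mathcal G^c)\le2A_0^nN^{-K/2}$, so $\mathcal G^c$ contributes at most $CA_0^{2n}N^{-k/2}$ to the $L^q$ norm.

Apply Lemmas 6 and 7 to $S$, absorbing $A_m^{pl}$ into $M$. Altogether,
$$U_{k,m}\le\delta U_{k,m}+C\Big(N^{-k/2}+\sum_{c=1}^kN^{-c/2}U_{k-c,m}+U_{k,m-1}+N^{-1}U_{k-2,m-1}\Big),$$
without the last two terms if $m=0$. This closes the induction.

For the last assertion, call a monomial of the stated kind *traceless*. At $x=0$, the trace $\nu_T$ annihilates it, even after multiplication by any number of squares $g_e^2$. A surviving list thus has $d\ge1$. If its defect is zero, it leaves a traceless monomial on $W'$. The same argument gives $U\le\delta U+CN^{-1/2}$ for the supremum over traceless monomials. ∎

### 2.3 Bounds on cumulants

From now on we ignore small powers of $N$. Write $X\prec t$ if the following holds for all $\eta>0$ and $q$, once $\beta$ is small enough and $N$ is large enough. There is an event $\mathcal G$, not depending on any time labels in $X$, with
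$$\mathbb P_W(\mathcal G^c)\le N^{-q},\qquad\|X1_{\mathcal G}\|_q\le N^\eta t\quad\text{for all labels}.$$
The proof of Theorem 2 uses finitely many such statements, so a single $\beta_0(p,a)$ serves for all of them.

This relation respects products, polynomially long sums and maxima, and time integrals. Two further rules will be used often.

- **Change of law.** By Lemma 8(b) and Hölder, $\prec$ is unchanged if we add or remove boundedly many sites of $W$, or change boundedly many $x_j$.
- **Wick rule.** Consider a Wick polynomial of bounded degree $d$ in the couplings at one site, with coefficients $c(\mathbf e)$ that do not depend on those couplings. It is $\prec t$ whenever $(\sum v^d\|c(\mathbf e)\|^2)^{1/2}\prec t$. Indeed, remove that site from the planted law and apply hypercontractivity conditionally.

We call the last square root the *root mean square* of the coefficients.

An *object* is a tuple of boundedly many sites. It is either *fixed*, with weight $1$, or *averaged*, with weight $2$. Fixed objects are disjoint. Each coordinate of an averaged object is summed with a factor $1/N$, and a bounded deterministic function of all the coordinates may be included. Monomials below have bounded degree and may involve several replicas.

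Let $\varphi_j=(s_j(\omega),\frac12s_j(\omega)s_j(\omega'))$ and $\mathcal H=L^2(\Omega)\oplus L^2_{\rm sym}(\Omega^2)$. A dot denotes the bilinear integral pairing.

**Corollary 9.**

(a) Take a product of boundedly many cumulants, each argument being a monomial on one object. Link objects that occur in a common cumulant. The averaged product is $\prec N^{-k/2}$, where $k$ is the sum over linked components of total weight minus smallest weight.

(b) Let monomials $f_1,\dots,f_r$ each live on one of $n$ averaged objects, all of which occur. The map
$$\theta\mapsto\kappa_W\Big(f_1,\dots,f_r,\sum_j\theta_j\cdot\varphi_j\Big)$$
has norm $\prec N^{-n/2}$ from $\ell_2(W;\mathcal H)$ to the mean-square norm over the objects and times.

*Proof.* For $\zeta=e^{2\pi\mathrm i/r}$, Good's formula reads
$$\kappa(f_1,\dots,f_r)=\frac1r\Big\langle\prod_{t=1}^r\sum_{b=1}^r\zeta^bf_t^{\,b}\Big\rangle, \tag{3}$$
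where $b$ labels replicas. It holds because the displayed sums have vanishing cumulants of every order below $r$. Use separate replicas and a separate group $\mathbb Z_r$ for each cumulant, so that each argument has charge $1$ in its group. Expand into patterns.

Given a partition into neutral blocks, join each object to the blocks containing its factors. Each resulting class is neutral. It therefore contains all or none of the arguments of each cumulant, and is a union of linked components.

Explore a class from its lightest object. A block entered through one factor reaches new objects through its other factors, whose total weight is at most the block's contribution to the cost. Hence the cost is at least $k$, and Theorem 5 gives (a).

For (b), call the map $\mathsf K$. Complex conjugation of a correlation function reflects its times. So $N^{-t}\operatorname{Tr}(\mathsf K^*\mathsf K)^t$ is a product as in (a), with $t(n+1)$ averaged objects, all linked. Thus $\operatorname{Tr}(\mathsf K^*\mathsf K)^t\prec N^{1-tn}$. Take $t$ large. ∎

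Group overlapping supports into *clusters*. By (a), a cumulant of monomials whose supports form $c$ clusters is $\prec N^{(1-c)/2}$.

## 3 The quantum TAP equations and their stability

### 3.1 Removing one qubit

Fix $i\in W$. A superscript $(i)$ refers to $W\setminus\{i\}$. For $T=\{i\}$ we have $V=B_i\cdot s_i$, where
$$B_i(P,\tau)=-3\beta\sum_{e\ni i,\ P_i=P}J_es_{e\setminus i}(\tau).$$
More generally, a *field* is $\beta\sum_{e\ni i}J_ef_e$ and an *average* is $\sum_{e\ni i}vf_e$. Here $f_e$ is a bounded multiple of a monomial on $e\setminus i$, whose form depends only on the Pauli labels and the order of the sites.

Let $\mathcal A$ be the commutative Banach algebra of series $f=\sum_df_d\cdot s_i^{\otimes d}$ with symmetric kernels and norm $\sum_d2^d\|f_d\|_{L^2}$. With replicas, use several copies of $\Omega$. For every monomial $f'$ at $i$ we have $|\nu_i(f'f)|\le\|f\|$.

Put $\psi=\langle e^V\rangle^{(i)}\in\mathcal A$. Write $V^{[k]}$ for $k$ arguments equal to $V$.

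**Lemma 10 (Cavity expansion).**

(a) Consider a cumulant $\kappa^{(i)}$ of $n_f$ fields, $n_a$ averages, and monomials forming $c$ clusters. Put $w=n_f+2n_a+c$. The cumulant is $\prec N^{(1-w)/2}$ if $c\ge1$ or $n_f$ is odd, and $\prec N^{(2-w)/2}$ otherwise.

(b) Each of $\psi$, $\psi^{-1}$ and $1/\nu_i(\psi)$ is $\prec1$.

(c) For every fixed list $O$ of such arguments and every $K$, there is $k_0$ with
$$\sum_{k\ge k_0}\|\kappa^{(i)}(V^{[k]},O)\|/k!\prec N^{-K}.$$

*Proof.* (a) Expand the product of couplings into Wick products. A paired couple of fields becomes one averaged object, and an unpaired field becomes a fixed object. If overlaps reduce the number of fixed objects by $t$, Corollary 9(a) loses $N^{t/2}$, but such lists have measure $O(N^{-t})$. The Wick rule finishes the proof.

(b) Lemmas 6 and 8 bound $\psi$ and $1/\nu_i(\psi)=1/\mathcal R$. Let $\psi_z=\langle e^{zV}\rangle^{(i)}$, which has the same norm as $\psi$ when $|z|=1$. For $\zeta=e^{2\pi\mathrm i/3}$,
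$$\psi\psi_\zeta\psi_{\zeta^2}=\big\langle e^{\sum_{b=1}^3\zeta^bV^b}\big\rangle^{(i)},$$
where only the symbols outside $i$ are replicated. In expansion (2), each listed term now has charge $1$ or $2$ in $\mathbb Z_3$. A nonempty list of defect zero therefore has positive cost. Theorem 5 and Lemma 6 give $\psi\psi_\zeta\psi_{\zeta^2}-1\prec N^{-1/2}$, so $\psi^{-1}\prec1$.

(c) The series $\sum_{k\ge k_0}\kappa^{(i)}(V^{[k]},O)/(k-k_0)!$ is the cumulant of $(V^{[k_0]},O)$ for the functional $\psi^{-1}\langle\,\cdot\,e^V\rangle^{(i)}$. Its terms have different degrees in $s_i$, so it suffices to bound its norm.

Apply (3), remove the powers of $\psi^{-1}$ using (b), and fix the positions of the averages. To expand the rest, add the inserted fields to the exponent in (2) and differentiate once in each coefficient. This costs a polynomial in $l$, which can be absorbed into $M$.

A listed term carries at most two inserted fields. For a list of defect $c$, the charged arguments thus occupy at least $k_0/2-c-C_O$ clusters, where $C_O$ depends only on $O$. As in Corollary 9, neutral blocks must connect all these clusters. The cost is at least $k_0/2-c-C_O-1$. Theorem 5 and Lemma 6 give the claim for large $k_0$. ∎

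For a nonempty list $O$ of such arguments, define
$$Y_O=\sum_{k\ge1}\kappa^{(i)}(V^{[k]},O)/k!\ \in\mathcal A .$$
Apply (1) to $e^{\sum_t z_tO_t}$, take logarithms, and extract the coefficient of $z_1\cdots z_r$. This gives
$$\kappa_W(O_1,\dots,O_r)-\kappa^{(i)}(O_1,\dots,O_r)=\sum_\pi\kappa_W(Y_{O_U}:U\in\pi), \tag{4}$$
where $\pi$ runs over partitions of $[r]$. For monomials outside $i$ forming $c$ clusters, Lemma 10 then yields
$$\kappa_W-\kappa^{(i)}\prec N^{-c/2}. \tag{5}$$

### 3.2 The equations

Introduce sources $\theta_j\in\mathcal H$ by multiplying the weight by $e^{\sum_j\theta_j\cdot\varphi_j}$. We only use Taylor coefficients at $\theta=0$. For a list $S$ of source labels, each consisting of a site and a point of $\Omega\sqcup\Omega^2$, let $\partial_S$ be the corresponding derivative. It appends components of $\varphi$ to a cumulant.

Let $c(S)$ count the distinct sites in $S$, and let $c_i(S)$ count those other than $i$. Write
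$$X=O_i(t)\quad\text{if}\quad\partial_SX\prec tN^{-c_i(S)/2}\ \text{ for lists $S$ of every fixed length, including zero.}$$
This notation respects products.

Define
$$u_i=\langle\varphi_i\rangle_W,\qquad y_i=\theta_i+(h_i,Q_i),\qquad h_i=\langle B_i\rangle^{(i)},\qquad Q_i=\kappa^{(i)}(B_i,B_i).$$
We measure $u_i$ in the supremum norm over its own time labels, and $y_i$ in $\mathcal H$. Subscripts $2$ and $4$ on a norm now denote $\ell_2$ and $\ell_4$ norms over sites.

A single qubit in a Gaussian field with mean and covariance $z$ has moments
$$\Phi_i(z)=\nu_i(\varphi_ie^{z\cdot\varphi_i})/\nu_i(e^{z\cdot\varphi_i}).$$

From $u_j$, read off the mean $m_j$ and covariance $\chi_j$ of $s_j$, and put $\mu_j=m_j\otimes m_j$. Define two kernels, diagonal in the Pauli label $P$, by
$$\bar Q_i(u)=9\beta^2\!\!\sum_{e\ni i,\,P_i=P}\!\!v\Big[\prod_{j\in e\setminus i}(\mu_j+\chi_j)-\prod_{j\in e\setminus i}\mu_j\Big],$$
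$$\bar\Lambda_i(u)=9\beta^2\!\!\sum_{e\ni i,\,P_i=P}\!\!v\sum_{j\in e\setminus i}\chi_j\prod_{j'\in e\setminus\{i,j\}}\mu_{j'}.$$
Each factor at $j$ is evaluated at $((P_j,\tau),(P_j,\tau'))$. Let $B_i(m)$ be $B_i$ with $m$ substituted for $s$, and set
$$\mathcal F_i(u)=\big(B_i(m)-\bar\Lambda_i(u)m_i,\ \bar Q_i(u)\big),\qquad F=\mathcal F\circ\Phi .$$
The term $\bar\Lambda_im_i$ is the Onsager correction. The quantum TAP equations are $z=F(z)$.

**Theorem 11 (Quantum TAP equations).** Define residuals by
$$u_i=\Phi_i(y_i)+\rho_i, \tag{6}$$
$$y_i=\theta_i+\big(B_i(m^{(i)}),\bar Q_i(u^{(i)})\big)+\rho_i', \tag{7}$$
$$y_i=\theta_i+\mathcal F_i(u)+\rho_i''. \tag{8}$$
Then $\rho_i=O_i(N^{-1})$ and $\rho_i',\rho_i''=O_i(N^{-1/2})$.

*Proof.* By (1), an observable $f$ at $i$ satisfies
$$\langle f\rangle_W=\frac{\nu_i(fe^{y_i\cdot\varphi_i+\Xi_i})}{\nu_i(e^{y_i\cdot\varphi_i+\Xi_i})},\qquad\Xi_i=\sum_{k\ge3}\frac{\kappa^{(i)}(V^{[k]})}{k!}. \tag{9}$$
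Lemma 10 gives $(h_i,Q_i)=O_i(1)$ and $\Xi_i=O_i(N^{-1})$. By Lemma 10(b), the right side of (9) is analytic in $(y_i,\Xi_i)$ within distance $N^{-1/20}$ of the true values. All its derivatives of fixed order there are $\prec1$, including those in point-source directions. This proves (6).

Next, $h_i=B_i(m^{(i)})+\xi^h_i$, where $\xi_i^h$ is linear in the couplings at $i$. Its coefficients are multiples of $\langle s_{e\setminus i}\rangle^{(i)}-\prod_jm_j^{(i)}$.

Let $\tilde B_i$ be $B_i$ with its $p-1$ symbols placed in different replicas, so that $\langle\tilde B_i\rangle_W=B_i(m)$. Put $\Lambda_i=\sum_b\kappa^{(i)}(\tilde B_i,B_i^b)$. Separate $Q_i$ and $\Lambda_i$ into their Wick parts of degree two and their means over the couplings at $i$:
$$Q_i=\xi_i^Q+\bar Q_i(u^{(i)})+\Delta_i^Q,\qquad\Lambda_i=\xi_i^\Lambda+\bar\Lambda_i(u^{(i)})+\Delta_i^\Lambda .$$
When the means are expanded in cumulants of single symbols, the barred kernels collect the products that link no two distinct sites. Every other product links two averaged sites. Corollary 9(a) gives $\Delta_i^Q,\Delta_i^\Lambda=O_i(N^{-1})$.

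The three polynomials $\xi_i^h,\xi_i^Q,\xi_i^\Lambda$ have a common form. Each is a bounded sum of Wick polynomials whose coefficients are covariances $\kappa^{(i)}(f,f')$ of monomials on two separately summed objects. For $\xi^h_i$, this follows by telescoping the product and putting the factors $m_j^{(i)}$ in extra replicas. As in Lemma 10(a), all three are $O_i(N^{-1/2})$. This proves (7), with
$$\rho_i'=(\xi_i^h,\ \xi_i^Q+\Delta_i^Q). \tag{10}$$

Finally, apply (4) with $r=1$. It gives
$$B_i(m)-B_i(m^{(i)})=\Lambda_im_i+\langle Y'\rangle_W,$$
where $Y'$ is the part $k\ge2$ of $Y_{\tilde B_i}$. The kernels $\bar Q_i(u)$ and $\bar\Lambda_i(u)$ are expectations of sums of averages in several replicas. So they exceed their values at $u^{(i)}$ by $\langle Y_{\bar Q}\rangle_W$ and $\langle Y_{\bar\Lambda}\rangle_W$. Hence
$$\rho_i''=\rho_i'-\Big(\big(\xi_i^\Lambda+\Delta_i^\Lambda-\langle Y_{\bar\Lambda}\rangle_W\big)m_i+\langle Y'\rangle_W,\ \langle Y_{\bar Q}\rangle_W\Big). \tag{11}$$
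By Lemma 10, all three $Y$'s are $O_i(N^{-1})$. Thus
$$\rho_i''=\xi_i+O_i(N^{-1}),\qquad\xi_i:=(\xi_i^h-\xi_i^\Lambda m_i,\ \xi_i^Q), \tag{12}$$
which proves (8). ∎

### 3.3 Stability

Put $L=DF(y)$ and $r=y-\theta-F(y)$. Our bound on $L$ exceeds $1$, so a Neumann series cannot be used to invert $I-L$. We use the response of the true system instead.

**Theorem 12 (Stability).** At $\theta=0$,
$$\|(I-L)^{-1}\|_{2\to2}\prec1,\qquad\|(I-L)^{-1}r\|_4\prec N^{-1/4}.$$

We first record two sets of estimates.

*Derivatives of $F$.* By a net argument, the tensor of couplings has injective norm at most $CN^{1-p/2}$ outside an event of $\gamma$-probability $e^{-N}$. Since $\mathbb E_\gamma Z_W^2\le\mathbb E_\gamma\operatorname{tr}(Ee^{-2\beta H_W})\le e^{2\beta^2N}$, this event is also exponentially unlikely under $\mathbb P_W$.

Apply this bound at each time to $B(m)$, and apply Cauchy–Schwarz to the averages $\bar Q$ and $\bar\Lambda$. At any point whose coordinates are $\prec1$, we get
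$$\|D^k\mathcal F\|_{2\times\cdots\times2\to2}\prec N^{(1-k)/2}. \tag{13}$$
For $k=1$ this also holds with the $L^2$ norm in the input times, because $\mathcal F$ involves only pointwise products and one time integral.

Combine (13) with the bounds on $\Phi_i$ and with $\|z\|_2\le N^{1/4}\|z\|_4$. On the ball $\mathcal B=\{z:\|z-y\|_4\le N^{-1/8}\}$,
$$\|DF(z)-DF(z')\|_{2\to2}+\|DF(z)-DF(z')\|_{4\to2}\prec\|z-z'\|_4. \tag{14}$$

*Removing a second qubit.* Let $\partial$ denote the Jacobian in all sources, and let $\xi^\bullet$ be any of $\xi^h,\xi^Q,\xi^\Lambda$. For $b\ne i$,
$$y_b-y_b^{(i)}\prec N^{-1/2},\qquad\|\xi_b^\bullet-\xi_b^{\bullet(i)}\|+\|\partial\xi_b^\bullet-\partial\xi_b^{\bullet(i)}\|_{\rm HS}\prec N^{-1}. \tag{15}$$

To prove the second bound, consider a coefficient whose two objects form $c\in\{1,2\}$ clusters. If it avoids $i$, then by (5) it changes by $\prec N^{-c/2}$. So does its gradient: boundedly many source sites contribute $N^{-c/2}$, and the others contribute $N^{-(c+1)/2}$ each. These lists have measure $O(N^{c-2})$.

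Lists containing $i$ have measure $O(N^{c-3})$, and their coefficients and gradients are $\prec N^{(1-c)/2}$. The Wick rule gives $N^{-1}$ in each case. The first bound in (15) follows in the same way from (5) with $c=1$.

*Proof of Theorem 12.* By (6), (12) and (13),
$$r=\rho''+\mathcal F(u)-\mathcal F(u-\rho)=\xi+r^0,\qquad\|r^0\|_2+\|\partial r^0\|_{\rm HS}\prec N^{-1/2}.$$
Let $G=\partial y$. Corollary 9(b) gives $\|\partial u\|_{\rm op}\prec1$ on $\ell_2(W;\mathcal H)$. Since $\|\partial\rho''\|_{\rm HS}\prec1$, equation (8) gives $\|G\|_{\rm op}\prec1$. Differentiating the definition of $r$,
$$(I-L)G=I+\partial r. \tag{16}$$

We claim that $\|\partial r\|_{\rm op}\prec N^{-1/4}$. Let $\mathsf A$ have block rows $\mathsf A_i=\partial\xi_i^\bullet$, each of Hilbert–Schmidt norm $\prec N^{-1/2}$. For $b\ne i$, (15) lets us replace $\mathsf A_i\mathsf A_b^*$ by $\mathsf A_i(\mathsf A_b^{(i)})^*$ with error $\prec N^{-3/2}$.

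The latter is a Wick polynomial in the couplings at $i$. By Corollary 9(b) with two objects, its coefficients have root mean square $\prec N^{-1}\|\mathsf A_b^{(i)}\|_{\rm HS}\prec N^{-3/2}$. Therefore
$$\|\mathsf A\|_{\rm op}^4\le\|\mathsf A\mathsf A^*\|_{\rm HS}^2\prec N\cdot N^{-2}+N^2\cdot N^{-3}.$$
The remaining part of $\partial\xi$ has rows $-\xi_i^\Lambda\partial m_i$ and norm $\prec N^{-1/2}$. This proves the claim.

By (16), $G(I+\partial r)^{-1}$ is a right inverse of $I-L$. The operator $L$ is compact, because each $D\Phi_i$ has a bounded kernel. By the Fredholm alternative, this right inverse is the inverse. This proves the first assertion.

Since $\|r\|_2\prec1$, we also obtain $\|(I-L)^{-1}r-G\xi\|_2\prec N^{-1/4}$. It remains to show that $(G\xi)_i\prec N^{-1/2}$. We have
$$(G\xi)_i=\xi_i+\partial(h_i,Q_i)\,\xi,\qquad\|\partial(h_i,Q_i)\|_{\rm HS}\prec1 .$$
By (5) and (15), replacing the direction $\xi$ by $\xi^{(i)}$ costs $\prec N^{-1/2}$. The new direction has $\ell_2$ norm $\prec1$ and does not depend on the couplings at $i$. Corollary 9(b) and the Wick rule bound the resulting derivative by $\prec N^{-1/2}$. ∎

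## 4 Solving the TAP equations and sampling

We first describe the computation with exact functions of time. Section 4.2 discretizes it.

### 4.1 Raising the precision

A *table of order $n$ and precision $\varepsilon$* for $W$ approximates every $\partial_Su_j$, $|S|\le n$, with error $\prec\varepsilon N^{-c_j(S)/2}$. In particular, it approximates a cumulant of single symbols on $c$ distinct sites with error $\prec\varepsilon N^{(1-c)/2}$. A *starting point* is a vector $z$ with $\|z-y\|_4\prec N^{-1/4}$.

**Proposition 13.** Fix $\ell\ge1$ and $n\ge0$. From a starting point, one can compute a table of order $n$ and precision $N^{-\ell/2}$ in polynomially many steps. Outside the exceptional event, it agrees with a function of $x$ and the couplings inside $W$ alone.

We need two lemmas.

**Lemma 14 (Newton's method).** Let $\tilde F(z)=\mathcal F(\Phi(z)+\hat\rho)+\hat\rho''$. Assume one of the following:

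- $\varepsilon=1$ and $\hat\rho=\hat\rho''=0$;
- $\varepsilon\le N^{-1/2}$ and $\|\hat\rho-\rho\|_2+\|\hat\rho''-\rho''\|_2\prec\varepsilon$.

Then $\tilde F$ has a unique fixed point $\tilde y\in\mathcal B$. It satisfies $\|\tilde y-y\|_2\prec\varepsilon$ and $\|\tilde y-y\|_4\prec N^{-1/4}$. Newton's method converges to it quadratically from every $z$ with $\|z-y\|_4\le N^{-1/6}$.

*Proof.* Consider the map $z\mapsto z-(I-L)^{-1}(z-\tilde F(z))$. By (13), (14) and Theorem 12, its Lipschitz constant on $\mathcal B$ is $\prec N^{-1/8}$ in both norms. It moves $y$ by $\prec\varepsilon$ in $\ell_2$ and by $\prec N^{-1/4}$ in $\ell_4$. The contraction principle gives $\tilde y$ and its bounds.

Throughout $\mathcal B$ we have $\|(I-D\tilde F)^{-1}\|_{2\to2}\prec1$. By (14), a Newton step therefore takes an $\ell_4$ error $t$ to an error $\prec t^2$. ∎

**Lemma 15 (Computing the residuals).** Let $\varepsilon=N^{-\ell/2}$ with $\ell\ge1$. Suppose we have a table for $W\setminus\{i\}$ of precision $\varepsilon$ and sufficiently high order, which does not depend on the couplings at $i$. Then $\rho_i,\rho_i',\rho_i''$ can be computed with error $O_i(\varepsilon N^{-1/2})$, through any prescribed order of source derivatives.

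*Proof.* By (9)–(11), the residuals are explicit functions of $y_i$ and of the quantities
$$\Xi_i,\quad\xi_i^h,\ \xi_i^Q,\ \xi_i^\Lambda,\quad\Delta_i^Q,\ \Delta_i^\Lambda,\quad Y',\ Y_{\bar Q},\ Y_{\bar\Lambda}. \tag{17}$$
These functions have derivatives $\prec1$, and they vanish when all the quantities (17) vanish. It thus suffices to find $y_i$ with error $O_i(\varepsilon)$, and (17) with error $O_i(\varepsilon N^{-1/2})$.

Truncate the series at a fixed order using Lemma 10(c). Expand the couplings at $i$ into Wick products, and the coefficients into products of cumulants of single symbols. Evaluate these cumulants from the table.

In (17), when the summed terms have no sites in common other than $i$, every such product links at least two distinct sites. For $\xi$ and $\Delta$, this is their definition. The other quantities are cumulants of at least three fields, or of a field and an average, so they involve at least two separately summed terms.

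If $S$ contains $i$, the derivative $\partial_S$ of these cavity quantities is zero. Otherwise, the bounds $N^{(1-c)/2}$ on the individual cumulants multiply to at most $N^{-(1+c(S))/2}$. Using the table changes the product by $\prec\varepsilon$ times this bound.

Each coincidence among the summed sites and the source sites loses at most $N^{1/2}$, and reduces the measure of the lists by $O(1/N)$. The errors do not depend on the couplings at $i$, so the Wick rule gives the claim for (17). The same argument without the extra link handles $y_i$. ∎

*Proof of Proposition 13.* We induct on $\ell$ and, for fixed $\ell$, on $n$, for all $W$ at once. By (15), a starting point remains one after boundedly many sites are deleted. Put $\varepsilon=N^{-(\ell-1)/2}$ and $\varepsilon'=\varepsilon N^{-1/2}$. Along with the table, we compute the derivatives of $y_i^\circ=y_i-\theta_i$ to the same precision.

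**Step 1: residuals.** Obtain all residuals with error $O_i(\varepsilon')$. If $\ell=1$, use zero, by Theorem 11. Otherwise use Lemma 15 and the tables for the systems $W\setminus\{i\}$ at level $\ell-1$.

**Step 2: approximation in $\ell_2$.** For $|S|=n$, we compute $\partial_Su$ with $\ell_2$ error
$$\prec\varepsilon'N^{(1-c(S))/2}. \tag{18}$$
For $n=0$, take $\Phi(\tilde y)+\hat\rho$ from Lemma 14. For $n\ge1$, differentiate (6) and (8):
$$\partial_Su=D\Phi(y)\,\partial_Sy^\circ+\mathsf a_S,\qquad\partial_Sy^\circ=D\mathcal F(u)\,\partial_Su+\mathsf b_S .$$
The vectors $\mathsf a_S,\mathsf b_S$ involve only point sources, residuals and derivatives of lower order.

We know $\mathsf a_S$ with error $\prec\varepsilon'N^{-c_i(S)/2}$ at site $i$, and hence with the $\ell_2$ error (18). The same holds for $\mathsf b_S$ by (13), because a term with $k$ blocks $S_1,\dots,S_k$ has error
$$\prec\varepsilon'N^{(1-k)/2}\prod_tN^{(1-c(S_t))/2}\le\varepsilon'N^{(1-c(S))/2}.$$
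We know the two operators to error $\prec\varepsilon'$, and the true solution has norm $\prec N^{(1-c(S))/2}$. Also $D\mathcal F(u)D\Phi(y)-L\prec N^{-1}$. By Theorem 12, solving the linear system gives (18).

**Step 3: approximation at each site.** Run Step 2 in $W\setminus\{i\}$, and insert its output and the lower-order tables into the derivative of (7). If $S$ contains $i$, then $\partial_Sy_i^\circ=0$. Otherwise, (18) shows that the coefficients of $\partial_SB_i(m^{(i)})$ have root-mean-square error $\prec\varepsilon'N^{-c(S)/2}$. So do the summands of $\partial_S\bar Q_i(u^{(i)})$.

These errors do not depend on the couplings at $i$. The Wick rule gives $\partial_Sy_i^\circ$ to the required precision, and (6) then gives $\partial_Su_i$.

The fixed point in Lemma 14 is unique and does not depend on the starting point. For the analysis, define each output through that fixed point, and set it to zero if the fixed point or a required inverse fails to exist uniquely. It is then a function of $x$ and the couplings in its own system, as required above.

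The recursion has bounded depth, since $\ell$ and all orders are fixed. Each call makes polynomially many further calls. ∎

### 4.2 Finite precision

Every function of time used above is built from single-qubit expressions
$$\nu_i\big(s_i(\omega_1)\cdots s_i(\omega_n)f\big),\qquad \|f\|\prec1,$$
with bounded $n$. Here $f$ is a polynomial of bounded degree times the exponential of another such polynomial. The remaining operations are arithmetic, time integration, and the solution of the equations in Step 2. By Lemma 10(b) and Theorem 12, each amplifies errors by at most a fixed power of $N$.

Move one label by $\lambda$ without crossing another. The integrand for $f_d$ changes only if one of its $d$ times lies in the interval crossed. The expression thus changes by at most $2\sum_d\sqrt{d\lambda}\,\|f_d\|_2\le C\sqrt\lambda\,\|f\|$. Two labels at the same site always come from different time variables, so on a grid of mesh $\lambda$ the cells where they tie have measure $O(\lambda)$.

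A grid with a sufficiently small inverse-polynomial mesh therefore gives any desired inverse-polynomial accuracy. The integral equations become well-conditioned systems of polynomial size.

To evaluate a single-qubit expression, discard the degrees $d>C\log N$. By the definition of the norm, this costs at most $2^{-C\log N}\|f\|$. At $d$ given labels, the kernel of an exponential is a sum over set partitions of these labels. Dynamic programming over subsets evaluates $f_d$ in $3^d\operatorname{poly}(d)$ operations.

Now sample the $d$ labels uniformly, and multiply $f_d$ by the time-ordered trace. This estimator is unbiased and has second moment at most $\|f_d\|_2^2$. A median of means with polynomially many samples gives inverse-polynomial error with failure probability $e^{-N}$.

Thus the exact outputs of Proposition 13 can be approximated to any fixed inverse-polynomial accuracy in polynomial time. These numerical errors need no independence property.

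### 4.3 Proof of Theorem 2

Take $W=[N]$, and now display the dependence of $Z$, $y$ and $\mathbb P$ on $x$.

**Initialization.** At $x=0$, the last part of Theorem 5 and the Wick rule give $h_i\prec N^{-1/2}$. Hölder's inequality for traces gives $|u_j|\le1$. By (8), $\|Q_i\|\le C\beta^2+o(1)$ outside an exceptional event.

For small $\beta$, the map $Q\mapsto\bar Q(\Phi(0,Q))$ is a contraction of the ball $\max_i\|Q_i\|\le1/10$, with constant $O(\beta^2)$. By (6) and (8), the true $Q$ is fixed by it up to $\prec N^{-1/2}$. Iterating this map, with $h=0$, therefore gives a starting point.

**One measurement.** Suppose that the strategy next measures $\mathbf n\cdot\sigma_i$. The outcome $\pm1$ has conditional probability
$$\tfrac12\Big(1\pm\sum_P\mathbf n_P\,m_i(P,0)\Big).$$
Estimate this by Proposition 13, take the real part, clip it to $[0,1]$, and sample. Let $x'$ be $x$ with $x_i'=\pm\mathbf n$.

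The field $y_i$ does not depend on $x_i$. For $j\ne i$, both $y_j(x)$ and $y_j(x')$ are within $\prec N^{-1/2}$ of $y_j^{(i)}$, by (15). So the TAP solution for $x$ is a starting point for $x'$. Apply Lemma 14 to find the TAP solution for $x'$, and continue. Errors do not accumulate in the starting points, because each is a fixed point of its own equation.

If a computation fails or exceeds a fixed polynomial budget, finish with arbitrary outcomes.

**Error under the planted law.** A possible record $x$ of $t$ outcomes has probability $2^{-t}Z(x)/Z(0)$. So if $J\sim\mathbb P_0$, the conditional law of $J$ given the record is exactly $\mathbb P_x$. All our estimates therefore apply at every step of the true measurement process.

Put $b=2a+3$ and take $\ell>2b$. For small $\beta$, a union bound shows that along the true record all $N$ estimated probabilities have error at most $N^{-b}$, except with probability $N^{-b}$. Couple the algorithm to the true process until they first differ. The total variation error $\mathrm{TV}(J)$ then satisfies
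$$\mathbb E_{\mathbb P_0}\mathrm{TV}(J)\le2N^{1-b}. \tag{19}$$

**Return to Gaussian couplings.** Write $Z=Z(0)$, and take gradients in the standard Gaussians $J_e/\sqrt v$. The last part of Theorem 5 gives
$$\mathbb E_{\mathbb P_0}|\nabla\log Z|^2=\beta^2\sum_ev\,\mathbb E_{\mathbb P_0}|\langle s_e(0)\rangle|^2\le C.$$
Thus the set $\mathcal S=\{Z\ge\bar Z/4,\ |\nabla\log Z|^2\le4C\}$ has $\mathbb P_0(\mathcal S)\ge\frac12$. The Gaussian logarithmic Sobolev inequality [Led01] gives $\mathrm{KL}(\mathbb P_0\|\gamma)\le C/2$. Hence $\gamma(\mathcal S)$ is bounded below by a positive constant.

Since $\log Z$ is convex,
$$\log Z\ge\log(\bar Z/4)-2\sqrt C\operatorname{dist}(\cdot,\mathcal S).$$
Gaussian concentration now gives $\gamma(Z<\bar Z/N)\le e^{-c\log^2N}$. By (19) and Markov's inequality,
$$\gamma(\mathrm{TV}>N^{-a})\le e^{-c\log^2N}+2N^{a+2-b}\le N^{-a}$$
for large $N$. ∎

## 5 Failure of zero-freeness for the tilted partition function

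*Proof of Proposition 4.* Suppose that no real tilt produces a zero in the disk $|\beta|<r$. Fix signs $z_2,\dots,z_N$, and put
$$Z_\pm(\beta)=\langle\pm1,z|e^{-\beta H}|\pm1,z\rangle .$$
Take $y_j=tz_j$ for $j\ge2$, rescale, and let $t\to\infty$. By Hurwitz's theorem, $e^{y_1}Z_++e^{-y_1}Z_-$ has no zero in the disk for any real $y_1$. Letting $y_1\to\pm\infty$ shows the same for $Z_\pm$.

So $f=Z_+/Z_-$ is analytic, omits $(-\infty,0]$, and has $f(0)=1$. Its principal square root has positive real part, and the Schwarz lemma gives $|f'(0)|\le4/r$. On the other hand,
$$f'(0)=-2h(z),\qquad h(z)=\sum_{e\ni1,\ \text{all labels }3}J_e\prod_{j\in e\setminus1}z_j .$$
Thus $|h|\le2/r$ on the discrete cube. Since $h$ is multilinear, the same holds on $[-1,1]^{N-1}$.

Split $\{2,\dots,N\}$ into two halves $I_1,I_2$. For $j\in I_1$, let $b_j$ be the sum of the couplings in $h$ whose sites are $1$, $j$, and $p-2$ elements of $I_2$. The $b_j$ are independent Gaussians of variance at least $c/N$. So $\sum_j|b_j|\ge c'\sqrt N$ with probability $1-o(1)$.

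Set $z_j=t\operatorname{sign}(b_j)$ on $I_1$ and $z_j=1$ on $I_2$. Then $h$ is a polynomial in $t\in[-1,1]$ of degree at most $p-1$, with linear coefficient $\sum_j|b_j|$. Bernstein's inequality gives $c'\sqrt N\le2(p-1)/r$. Hence $r=O(N^{-1/2})$. ∎

## References

- [ABSY21] A. Adhikari, C. Brennecke, P. von Soosten, H.-T. Yau. Dynamical approach to the TAP equations for the Sherrington–Kirkpatrick model. arXiv:2102.10178.
- [BC01] G. Biroli, L. F. Cugliandolo. Quantum TAP equations. arXiv:cond-mat/0011028; *Phys. Rev. B* 64, 014206 (2001).
- [BCL24] T. Bergamaschi, C.-F. Chen, Y. Liu. Quantum computational advantage with constant-temperature Gibbs sampling. FOCS 2024.
- [BLMT24] A. Bakshi, A. Liu, A. Moitra, E. Tang. High-temperature Gibbs states are unentangled and efficiently preparable. FOCS 2024.
- [BXY23] C. Brennecke, C. Xu, H.-T. Yau. Operator norm bounds on the correlation matrix of the SK model at high temperature. arXiv:2307.12535.
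- [EG22] A. El Alaoui, J. Gaitonde. Bounds on the covariance matrix of the Sherrington–Kirkpatrick model. arXiv:2212.02445.
- [EMS22] A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS 2022.
- [Goo75] I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.* 78 (1975).
- [Jan97] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
- [Led01] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
- [Li26] Z. Li. Sampling in the replica symmetric regime: From $\mathbb Z_2$ synchronization to Sherrington–Kirkpatrick model. arXiv:2610.08199.
- [LSS26] H. Lee, J. S. Sandhu, J. Shi. Potential Hessian Ascent IV: Sampling the Sherrington–Kirkpatrick model at $\beta<1$. arXiv:2609.30590.
- [MR05] A. Montanari, T. Rizzo. How to compute loop corrections to the Bethe approximation. *J. Stat. Mech.* (2005) P10011.
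- [NA26] S. Naghdi, E. R. Anschuetz. An (almost) efficient classical algorithm for sampling from typical Gibbs states. arXiv:2609.40250.
- [PZC26] H. Putterman, A. Zlokapa, J. Cotler. When quantum thermal states look classical. arXiv:2607.28536.
- [RW26] J. Rajakumar, J. D. Watson. Gibbs sampling gives quantum advantage at constant temperatures with $O(1)$-local Hamiltonians. *Quantum* 10 (2026).
- [SZ26] A. Schmidhuber, A. Zlokapa. Polynomial-time classical algorithms for mean-field models up to the glass transition. arXiv:2610.06807.
- [Tal11] M. Talagrand. *Mean Field Models for Spin Glasses, Volume I.* Springer, 2011.
- [TAP77] D. J. Thouless, P. W. Anderson, R. G. Palmer. Solution of "Solvable model of a spin glass". *Philos. Mag.* 35 (1977).
- [YL23] C. Yin, A. Lucas. Polynomial-time classical sampling of high-temperature quantum Gibbs states. arXiv:2305.18514.
- [Zlo26] A. Zlokapa. A rigorous quasipolynomial-time classical algorithm for SYK thermal expectations. arXiv:2604.21089.
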